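\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\phi{\varphi}
\def\eps{\varepsilon}
\def\Sin{s_{\mathrm{in}}}
\def\dmax{d_{\max}}
\def\mumax{\mu_{\max}}
\def\rhomax{\rho_{\max}}
\def\phimax{\varphi_{\max}}
\def\qmin{q_{\min}}
\def\qmax{q_{\max}}
\def\xx{\mathbf{x}}
\def\uu{\mathbf{u}}
\def\HH{\mathcal{H}}
\def\KK{\mathcal{K}}
\def\MM{\mathcal{M}}
\def\QQ{\mathcal{Q}}
\def\dt{\,\mathrm{d}t}
\def\avg#1{\langle #1\rangle}

\title{\bf Microalgae biosynthesis in a controlled algal-bacterial consortium:
overyielding at low feed and steady-state optimality at high feed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximization of algal harvest in the consortium model of Asswad,
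Djema, Bernard, Gouz\'e and Cinquemani, whose controls are bacterial resource
allocation and dilution rate. Their simulations suggest that cyclic operation is
more productive than the best equilibrium. We prove that the answer depends on the
glucose feed concentration. Assume that the optimal static dilution rate is below
the actuator bound and that both species are initially present. At low feed, a
stable periodic regime outperforms every equilibrium, and optimal trajectories have
no steady turnpike. At high feed, no control gains more than a bounded amount over
the optimal static one, whatever the horizon. The two ranges are separated by a
factor that does not depend on the yields or on the half-saturation constants. We
also give an explicit biquadratic polynomial that decides, outside borderline cases,
whether overyielding is possible near the optimal equilibrium. For the reference
parameters, it proves overyielding at every period from eight hours to two days.
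Finally, we show that every optimal allocation control ends with full vitamin
synthesis.
\end{abstract}

\section{Introduction}\label{intro}

In a synthetic microbial consortium, one species can supply a nutrient that would
otherwise have to be added to the culture. If this supply is externally regulated,
the operator may hold it constant, or may alternate between growing the supplier and
putting it to work. Constant operation is easier to implement, so it matters whether
alternation brings a lasting gain.

Asswad et al.~\cite{source} raised this question for a continuous culture of
vitamin-dependent microalgae and optogenetically controlled bacteria. For the Static
Optimal Control Problem (SOCP), they proved that productivity is log-concave in each
control separately. For the Dynamic Optimal Control Problem (DOCP), they obtained
bang and singular arcs from Pontryagin's Maximum Principle (PMP), and showed that
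dilution is maximal near the final time. The last arc of the optogenetic control was
left undetermined. Their numerical solution is cyclic and harvests more than the
static one over twenty days, which they attributed to \emph{overyielding}. The static
theory has since been strengthened. Asswad, Gouz\'e and Cinquemani~\cite{followup}
report that joint log-concavity is proved in an extended version of~\cite{source},
and they establish uniqueness for several steady-state criteria. To our knowledge,
overyielding has been neither proved nor excluded for this model.

General tools exist for both tasks. Small periodic improvements are detected by the
$\pi$-test~\cite{bittanti,bernstein}, which has long been applied to
bioreactors~\cite{parulekar}; see~\cite{bayen} for overyielding in a single-species
chemostat. Steady-state optimality and turnpike properties follow from
dissipativity~\cite{willems,angeli,faulwasser}, provided that a storage function can
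be found.

In this paper, we construct an explicit storage function for the consortium and use
it in both directions. Our main result, Theorem~\ref{main}, shows that overyielding
occurs at low feed and is impossible at high feed, for all values of the biological
parameters, provided the optimal static dilution rate is below its bound. It locates
the change of regime up to a constant factor. The high-feed statement is global: it
covers all measurable controls and all initial states containing both species. We
also prove overyielding for the parameters of~\cite{source}, and determine the last
arc of the optogenetic control.

Section~\ref{model} recalls the model. Section~\ref{pb} states the control problems
and the main theorem. Section~\ref{socp} collects the properties of the static
optimum that are needed in Section~\ref{docp}, where the theorem is proved. The
reference parameters are treated in Section~\ref{results}, and
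Section~\ref{conclusion} discusses what remains open.

\section{Microbial consortium model}\label{model}

The state $\xx=(s,e,v,q,c)$ consists of glucose, bacterial biomass, free vitamin,
algal vitamin quota and algal biomass. The control $\uu=(\alpha,d)$ consists of the
fraction of bacterial resources spent on vitamin synthesis and the dilution rate.
The dynamics $\dot\xx=f(\xx,\uu)$ of~\cite{source} are
\begin{equation}\label{sys}
\begin{aligned}
\dot s&=-\gamma^{-1}\phi(s)e+d(\Sin-s), &\qquad \dot q&=\rho(v)-\mu(q)q,\\
\dot e&=(1-\alpha)\phi(s)e-de, & \dot c&=(\mu(q)-d)c,\\
\dot v&=\alpha\beta\phi(s)e-\rho(v)c-dv,
\end{aligned}
\end{equation}
where all parameters are positive and
\[
\phi(s)=\frac{\phimax s}{k_s+s},\qquad \rho(v)=\frac{\rhomax v}{k_v+v},\qquad
\mu(q)=\mumax\Big(1-\frac{\qmin}{q}\Big).
\]
The sets $\Omega=\{\xx\in\mathbb R_+^5:q\ge\qmin\}$ and
$\Omega_+=\{\xx\in\Omega:e>0,\ c>0\}$ are forward invariant. We call
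$\phimax,\rhomax,\mumax,\qmin$ the \emph{kinetic constants}, and set
\[
\qmax=\qmin+\frac{\rhomax}{\mumax},\qquad
k=\max\Big\{k_s,\frac{k_v}{\beta\gamma}\Big\}.
\]

Multiplying $s,\Sin,k_s$ by $\beta\gamma$, and $e$ by $\beta$, turns \eqref{sys}
into the same system with $\beta=\gamma=1$. The harvest and the ratio $\Sin/k$ are
unchanged. \emph{All computations below use these units}, in which
$k=\max\{k_s,k_v\}$.

Let $w=qc$, $z=e+v+w$, $y=c/z$ and $\xi=s+z-\Sin$. From \eqref{sys},
\begin{equation}\label{balance}
\dot w=\rho(v)c-dw,\qquad \dot z=\phi(s)e-dz,\qquad \dot\xi=-d\xi,\qquad
\dot y=\Big(\mu(q)-\phi(s)\frac ez\Big)y.
\end{equation}
Hence $\MM=\{\xx\in\Omega_+:\xi=0\}$ is invariant, and $s+z$ stays between its
initial value and $\Sin$. Moreover, $\dot q=\rho(v)-\mumax(q-\qmin)$, and the bound
on $v$ keeps $\rho(v)$ below a constant smaller than $\rhomax$. Therefore, given
$\xx(0)\in\Omega_+$, there are a compact set $\KK\subset\Omega$ and a time $t_1$,
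both independent of the control, such that
\begin{equation}\label{compact}
\xx(t)\in\KK\quad(t\ge0),\qquad q(t)\le\qmax\quad(t\ge t_1).
\end{equation}

An equilibrium in $\Omega_+$ with $d>0$ is called \emph{functional}. We use the
following fact from~\cite[Table~II]{source}: when a constant control admits a
functional equilibrium, this equilibrium attracts all of $\Omega_+$.

\section{Optimal control problems and main result}\label{pb}

\subsection{Static and dynamic problems}

The SOCP is to maximize $dc$ over functional equilibria. Its unique solution is
denoted by $(\bar\xx,\bar\uu)$, with $\bar\uu=(\bar\alpha,\bar d)$, and its value by
$\bar J=\bar d\bar c$.

A control is \emph{admissible} if it is measurable with values in
$[0,1]\times[0,\dmax]$. Given $\xx(0)\in\Omega_+$ and $t_f>0$, the DOCP is
\[
W(t_f)=\max_{\uu\text{ admissible}}\int_0^{t_f}d(t)c(t)\dt .
\]
The maximum exists by Filippov's theorem, since the problem is affine in the control
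and trajectories remain in $\KK$. We assume throughout that
\begin{equation}\label{dmax}
\dmax>\bar d .
\end{equation}
By Lemma~\ref{static} below, this holds whenever $\dmax\ge\mumax/2$.

We say that \emph{overyielding occurs} if some admissible periodic control has a
periodic solution in $\Omega_+$ with $\avg{dc}>\bar J$, where $\avg\cdot$ is the
mean over a period.

\subsection{Main result}

\begin{theorem}\label{main}
There are constants $0<M_-<M_+<\infty$, depending only on the kinetic constants,
such that the following holds for all positive $k_s,k_v,\beta,\gamma,\Sin$ and all
$\dmax>\bar d$.
\begin{enumerate}
\item[(i)] If $\Sin\le M_-k$, overyielding occurs along an exponentially stable
periodic solution, with mean productivity $J_p>\bar J$. For each
$\xx(0)\in\Omega_+$ there are $C,\delta>0$ such that
\begin{equation}\label{lineargain}
W(t_f)\ge J_pt_f-C\qquad\text{for all }t_f>0,
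\end{equation}
and, for large $t_f$, every optimal trajectory spends a total time of at least
$\delta t_f$ at distance at least $\delta$ from all equilibria of admissible
constant controls, with $|\dot\xx|\ge\delta$.
\item[(ii)] If $\Sin\ge M_+k$, overyielding does not occur. For each
$\xx(0)\in\Omega_+$ there are $C,\delta>0$ such that, for all $t_f>0$ and all
admissible controls,
\begin{equation}\label{global}
\int_0^{t_f}dc\dt+\delta\int_0^{t_f}|\xx-\bar\xx|^2\dt\le\bar Jt_f+C.
\end{equation}
The constant control $\bar\uu$ is optimal up to a loss bounded independently of
$t_f$, and $\int_0^{t_f}|\xx-\bar\xx|^2\dt$ is bounded independently of $t_f$ along
optimal trajectories.
\end{enumerate}
\end{theorem}

\section{Analysis of the SOCP}\label{socp}

Uniqueness of the static solution is known~\cite{followup}. We need a scalar
equation for it, which we now derive.

At a functional equilibrium,
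\[
q=\mu^{-1}(d),\quad v=\rho^{-1}(dq),\quad z=\Sin-s,\quad
\alpha=1-\frac d{\phi(s)},\quad e=(1-\alpha)z,\quad w=\alpha z-v.
\]
For fixed $d$, maximizing the productivity $dw/q$ amounts to maximizing
\[
\alpha z=\Big(1-\frac d{\phimax}\Big)(\Sin-s)\Big(1-\frac{\phi^{-1}(d)}s\Big).
\]
The unique maximizer and the maximum are
\begin{equation}\label{sd}
s(d)=\sqrt{\Sin\phi^{-1}(d)},\qquad
F(d)=\Big(1-\frac d{\phimax}\Big)\Big(\sqrt{\Sin}-\sqrt{\phi^{-1}(d)}\Big)^2.
\end{equation}
With $s=s(d)$, define the following positive functions of $d$:
\[
A=\frac{\mumax}d-1,\qquad B=\frac\alpha{1-\alpha},\qquad \eps=\frac ew,\qquad
\vartheta=\frac vw,\qquad \kappa=\frac{\mumax q}{w\rho'(v)}.
\]
The definitions and stationarity in $s$ give
\begin{equation}\label{B}
B\eps=1+\vartheta,\qquad B=\frac{z\phi'(s)}{\phi(s)}=\frac{k_sz}{s(k_s+s)}.
\end{equation}

\begin{lemma}\label{static}
The functions $s,q,v,\vartheta,\eps,\kappa$ increase with $d$, while $z,w,A,B$
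decrease. The rate $\bar d$ is the unique solution of
\begin{equation}\label{A}
A(1-\eps)=1+\kappa.
\end{equation}
At $\bar d$ we have $A>1+\kappa$, $B>1$, $\eps<1$ and $\vartheta<1$. The Jacobian
$f_\xx(\bar\xx,\bar\uu)$ is Hurwitz.
\end{lemma}

\begin{proof}
Clearly $s,q,v$ increase and $A,z$ decrease, and then $B$ decreases by \eqref{B}.
Stationarity in $s$ gives $F'(d)=-z/\phi(s)=-e/d$. Thus $w=F-v$ decreases, and
$\vartheta$, $\eps=(1+\vartheta)/B$ and $\kappa$ increase. We have $w\to\Sin$ as
$d\to0$, while $F\to0$ as $d\to\phi(\Sin)$ and $v\to\infty$ as $dq\to\rhomax$. So
$w$ is positive exactly on an interval $(0,d_0)$, and $\Pi=dw/q$ vanishes at both
ends of it. From $q'=q/(\mumax-d)$ and $\rho'(v)v'=\mumax q'$ we obtain
\[
d\cdot\frac{\Pi'(d)}{\Pi(d)}=1-\eps-\frac{1+\kappa}A.
\]
The right side is strictly decreasing, which proves the characterization \eqref{A}.
It implies $\eps<1$ and $A>1+\kappa$, and hence $B>1$. Since
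$\rho'(v)\le\rho(v)/v$, we have $\kappa\ge(1+A)\vartheta$, so $\vartheta<1$.

In the coordinates $(s+e/(1-\bar\alpha),\,e,\,v+qc,\,q,\,c)$, the Jacobian is block
triangular. Its diagonal blocks are $-\bar d$, $-\phi'(\bar s)\bar e$, $-\bar d$ and
\[
\begin{pmatrix}-\mumax-\rho'(\bar v)\bar c&-\rho'(\bar v)\bar q\\
\mu'(\bar q)\bar c&0\end{pmatrix}.
\]
The last block has negative trace and positive determinant.
\end{proof}

Unless stated otherwise, $A,B,\eps,\vartheta,\kappa$ now denote their values at
$\bar d$. We also set
\begin{gather*}
a=A-1,\qquad b=B+1,\qquad h=\frac{\bar d}\eps=\phi(\bar s)\frac{\bar w}{\bar z},
\qquad \sigma=\frac{\kappa h}{\mumax},\qquad
\eta_s=\frac{k_s+\bar s}{\bar z},\qquad \eta_v=\frac{k_v+\bar v}{\bar w},\\
D=\frac1{\eta_v},\qquad \Gamma=b\vartheta+\frac{1+\vartheta}{\eta_s},\qquad
G=1+\kappa+D\kappa^2 .
\end{gather*}

\section{Analysis of the DOCP}\label{docp}

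\subsection{Reduced dynamics and storage function}

The controls do not appear in the equations for $y$ and $q$. In the manner of Goh's
transformation~\cite{goh}, we regard $(y,q)$ as the state and $(z,v)$ as the input.
Let $Y=y/\bar y$, $Q=q/\bar q$, and
\[
\chi=(\hat y,\hat q,\hat z,\hat v)
=\Big(Y-1,\;Q-1,\;\frac z{\bar z}-1,\;\frac{v-\bar v}{\bar w}\Big).
\]
On $\MM$, the state $\xx$ is a polynomial function of $\chi$. Define
\[
\tilde\mu=\frac{\mu(q)}{\bar d}=1+A\Big(1-\frac1Q\Big),\qquad
V=\frac{\bar z}{\bar w}\,\frac vz,\qquad E=\frac{\bar z}{\bar w}\,\frac ez .
\]
These quantities are nonnegative, and
\begin{equation}\label{EV}
V-\vartheta=\hat v-V\hat z,\qquad
E+V+QY=\frac{\bar z}{\bar w}=1+\eps+\vartheta .
\end{equation}
Write $m_\eta(x)=\eta x/(\eta+x)$ for $x>-\eta$. On $\MM$, the Monod laws and
\eqref{B} give the exact relations
\[
\phi(s)=\phi(\bar s)\big[1+Bm_{\eta_s}(-\hat z)\big],\qquad
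\rho(v)=\rho(\bar v)+\bar w\rho'(\bar v)\,m_{\eta_v}(\hat v).
\]
Trajectories in $\MM$ therefore satisfy
\begin{equation}\label{reduced}
\frac1h\dot Y=Y\Big(\eps\tilde\mu-E\big[1+Bm_{\eta_s}(-\hat z)\big]\Big),\qquad
\frac\kappa{\mumax}\dot Q=m_{\eta_v}(\hat v)-\kappa(Q-1).
\end{equation}

Our storage function is
\[
\mathcal S=-\frac Yh+\frac\kappa{\mumax}\int_1^Q\frac{R(x)^2}x\,\mathrm dx,
\qquad R(Q)=1+\frac{1+\kappa}2\Big(1-\frac1Q\Big).
\]
Along any trajectory in $\Omega_+$, the quantity $\mu(q)c/\bar J+\dot{\mathcal S}$
equals
\begin{equation}\label{H}
\HH(\xx)=\frac{\mu(q)c}{\bar J}-\frac Yh\Big(\mu(q)-\phi(s)\frac ez\Big)
+\frac{\kappa R^2}{\mumax q}\big(\rho(v)-\mu(q)q\big),
\end{equation}
which depends on the state only. Since $dc=\mu(q)c-\dot c$,
\begin{equation}\label{harvest}
\int_{t'}^{t''}dc\dt=\bar J\int_{t'}^{t''}\HH(\xx)\dt
-\big[c+\bar J\mathcal S\big]_{t'}^{t''}.
\end{equation}
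Both $\mathcal S$ and $\HH$ are bounded on $\KK\cap\Omega_+$, because
$y\le1/\qmin$ and $e/z\le1$.

For $p,r\ge0$ and $x>-\eta$, let
\begin{equation}\label{Psi}
\Psi_\eta(x;p,r)=-px+r\,m_\eta(x)
=\eta(\sqrt p-\sqrt r)^2-\frac{\big(\sqrt p\,x+\eta(\sqrt p-\sqrt r)\big)^2}{\eta+x}.
\end{equation}
The two expressions agree, as each equals $[\eta(r-p)x-px^2]/(\eta+x)$.

\begin{lemma}\label{identity}
On $\MM$,
\begin{equation}\label{id}
\HH=1-\Lambda+\Psi_{\eta_s}(-\hat z;p_s,r_s)+\Psi_{\eta_v}(\hat v;p_v,r_v),
\end{equation}
where $p_s=Y(\tilde\mu+V)$, $r_s=BYE$, $p_v=Y$, $r_v=R^2/Q$, and
\[
\Lambda=\frac{(QY-R)^2}Q+(R-1)^2(1+2R).
\]
Moreover, $R>1/2$. At $\bar\xx$ we have $p_s=r_s=1+\vartheta$ and $p_v=r_v=1$.
\end{lemma}

\begin{proof}
Put $u=1-1/Q$. Since $\mu(q)c/\bar J=(1+\hat z)\tilde\mu Y$, \eqref{reduced} gives
\[
\HH=(1-\eps+\hat z)\tilde\mu Y+YE+r_sm_{\eta_s}(-\hat z)+r_vm_{\eta_v}(\hat v)
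-\kappa uR^2 .
\]
By \eqref{EV}, $E=1+\eps-QY-\hat v+V\hat z$. By \eqref{A},
$(1-\eps)\tilde\mu+1+\eps=2R$. Hence $\HH$ is the sum of the two $\Psi$ terms and of
\[
2RY-QY^2-\kappa uR^2=-\frac{(QY-R)^2}Q+R^2\big(1-(1+\kappa)u\big).
\]
The last term is $R^2(3-2R)=1-(R-1)^2(1+2R)$, which proves \eqref{id}. Next,
$\tilde\mu\ge0$ gives $u\ge-1/A$, so $R>1/2$ because $A>1+\kappa$. The values at
$\bar\xx$ follow from \eqref{B}.
\end{proof}

\subsection{A frequency test for overyielding}

We now carry out a $\pi$-test, in the sense of~\cite{bittanti,bernstein}, on the
reduced system. Define $\Delta(\omega)=\Delta_4\omega^4+\Delta_2\omega^2+\Delta_0$
by
\begin{equation}\label{Delta}
\begin{aligned}
\Delta_4&=\sigma^2(4\Gamma D-b^2),\\
\Delta_2&=4\Gamma(G-a\sigma)+4(\Gamma+b)D\sigma^2-(a+b+b\kappa)^2
+2b\sigma\big(b(a-\kappa)-2a\big),\\
\Delta_0&=4(\Gamma+b)(G+aA)-b^2(a-\kappa)^2 .
\end{aligned}
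\end{equation}
With primes denoting derivatives in the time $ht$, the linearization of
\eqref{reduced} at $\chi=0$ is, by \eqref{B} and \eqref{A},
\begin{equation}\label{lin}
\hat y'=\hat y+(A-\kappa)\hat q+\hat z+\hat v,\qquad
\sigma\hat q'=\hat v-\kappa\hat q .
\end{equation}

\begin{lemma}\label{form}
On $\MM$, $\HH=1+\QQ(\chi)+O(|\chi|^3)$ for a quadratic form $\QQ$. For real
$\omega$, the complex solutions of \eqref{lin} proportional to $\exp(i\omega ht)$
are parametrized by the amplitudes $(\hat z,\hat q)\in\mathbb C^2$. On these
solutions, the Hermitian extension of $\QQ$ is
\begin{equation}\label{herm}
-N_1|\hat z|^2-N_2|\hat q|^2+\operatorname{Re}(Z\hat z^*\hat q),
\end{equation}
where
\begin{equation}\label{N}
N_1=\Gamma+\frac b{1+\omega^2},\qquad
N_2=G-a\sigma+\frac{a(A+\sigma)}{1+\omega^2}+D\sigma^2\omega^2,
\end{equation}
and $(1+\omega^2)(4N_1N_2-|Z|^2)=\Delta(\omega)$.
\end{lemma}

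\begin{proof}
To first order,
\[
p_s-r_s=(a+b)\hat q+B\hat y+b(\hat v-\vartheta\hat z),\qquad
r_v-p_v=\kappa\hat q-\hat y .
\]
Expanding \eqref{id} gives
\begin{equation}\label{Q}
\begin{split}
\QQ={}&-\hat y^2-(1-\kappa)\hat y\hat q-(1+\kappa+\kappa^2)\hat q^2\\
&+\hat z\big[(a+b)\hat q+B\hat y+b\hat v\big]-\Gamma\hat z^2
+\hat v(\kappa\hat q-\hat y)-D\hat v^2 .
\end{split}
\end{equation}
The Hermitian extension of $\hat y\hat y'-\kappa\sigma\hat q\hat q'$ vanishes on
harmonic solutions. Adding this form to $\QQ$ and using \eqref{lin}, we obtain
\[
-(1+\kappa)\hat q^2+(a+b)\hat z\hat q+(a\hat q+b\hat z)\hat y
-\Gamma\hat z^2+b\hat z\hat v-D\hat v^2 .
\]
With $\ell=1/(1-i\omega)$, the harmonic solutions are given by
\[
\hat v=(\kappa+i\sigma\omega)\hat q,\qquad
\hat y=\sigma\hat q-\ell\big(\hat z+(A+\sigma)\hat q\big).
\]
Substitution yields \eqref{herm} and \eqref{N}, with
\[
Z=Z_0+ib\sigma\omega-a\ell^*-g\ell,\qquad Z_0=a+b(1+\kappa+\sigma),\qquad
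g=b(A+\sigma).
\]
Consequently,
\[
(1+\omega^2)|Z|^2=(1+\omega^2)(Z_0^2+b^2\sigma^2\omega^2)-2Z_0(a+g)
+2b\sigma(a-g)\omega^2+(a-g)^2+\frac{4ag}{1+\omega^2}.
\]
The last fraction also appears in $4(1+\omega^2)N_1N_2$, and cancels in the
difference. Collecting powers of $\omega$ gives \eqref{Delta}.
\end{proof}

\begin{proposition}\label{test}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $\Delta(\omega)<0$ for some $\omega>0$. Then all the
conclusions of Theorem~\ref{main}(i) hold. The periodic control can be taken smooth,
of period $2\pi/(h\omega)$, and uniformly as close to $\bar\uu$ as desired.
\item[(b)] Suppose that $\Delta_4>0$ and that $\Delta>0$ on $\mathbb R$. Then
$\bar\xx$ has a neighborhood in which every periodic solution other than $\bar\xx$,
under any admissible periodic control, satisfies $\avg{dc}<\bar J$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) \emph{Construction.} The form \eqref{herm} is indefinite. Taking real parts, we
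get a real periodic solution $\chi_1$ of \eqref{lin} with $\avg{\QQ(\chi_1)}>0$.
Apply the inputs $\tau(\hat z_1,\hat v_1)$ to \eqref{reduced}, with $\tau$ small.
The Jacobian of \eqref{reduced} with respect to $(Y,Q)$ has eigenvalues $h$ and
$-\mumax$. The implicit function theorem, applied to the period map, thus gives a
smooth periodic solution $\chi=\tau\chi_1+O(\tau^2)$. Let $\xx_p$ be the
corresponding curve in $\MM$, and define
\[
d=\frac{\phi(s)e-\dot z}z,\qquad \alpha=\frac{\dot v+\rho(v)c+dv}{\phi(s)e}.
\]
These controls equal $\bar\uu+O(\tau)$, so they are admissible by \eqref{dmax}. The
equations for $y,q,z,v$ hold by construction. They imply those for $s=\Sin-z$,
$c=yz$ and $e=z-v-qc$, so $\xx_p$ solves \eqref{sys}. By \eqref{harvest},
\[
J_p=\avg{dc}=\bar J\avg\HH
=\bar J\big(1+\tau^2\avg{\QQ(\chi_1)}+O(\tau^3)\big)>\bar J
\]
for small $\tau\ne0$.

\emph{Stability.} Since $f_\xx(\bar\xx,\bar\uu)$ is Hurwitz, there is a positive
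definite $P$ such that $Pf_\xx+f_\xx^\top P\le-I$ for $\uu$ near $\bar\uu$ and $\xx$
in a $P$-ball of some radius $4r$ about $\bar\xx$. For small $\tau$, $\xx_p$ stays
in the ball of radius $r$. The $P$-distance between $\xx_p$ and another solution
decays exponentially while both are in the large ball. Hence a solution starting in
the small ball never leaves the large one, and converges exponentially to $\xx_p$.
From any $\xx(0)\in\Omega_+$, apply $\bar\uu$ until the small ball is reached, and
the periodic control afterwards. This proves \eqref{lineargain}.

\emph{Optimal trajectories.} Let
$\KK'=\{\xx\in\KK:\mu(q)c\ge(\bar J+J_p)/2\}$. By \eqref{lineargain}, optimal
trajectories satisfy $\int_0^{t_f}\mu(q)c\dt\ge J_pt_f-C'$. Since $\mu(q)c$ is
bounded on $\KK$, they spend at least a fixed positive fraction of $[0,t_f]$ in
$\KK'$ when $t_f$ is large. An equilibrium with $\mu(q)c>0$ has $d>0$ and
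$\alpha\phi(s)e\ge\rho(v)c>0$. It is therefore functional, and
$\mu(q)c=dc\le\bar J$. So the compact set $\KK'$ is disjoint from the closed set of
equilibria, and $|f|$ has a positive minimum on
$\KK'\times[0,1]\times[0,\dmax]$. This gives the remaining conclusion.

(b) We use the strict Kalman--Yakubovich--Popov lemma~\cite[Theorem~1]{rantzer}, in
the following form. Consider $X'=F_1X+F_2U$, where $F_1$ has no imaginary eigenvalue,
and a real quadratic form $\QQ(X,U)$. Suppose that its Hermitian extension is
negative definite on $\{X=0\}$ and on $\{i\omega X=F_1X+F_2U\}$ for every real
$\omega$. Then $\QQ+2X^\top P(F_1X+F_2U)$ is negative definite for some real
symmetric $P$.

Take $X=(\hat y,\hat q)$ and $U=(\hat z,\hat v)$ in \eqref{lin}. The first
hypothesis follows from \eqref{Q} and $\Delta_4>0$. The second follows from
Lemma~\ref{form}, since $N_1>0$ and $\Delta>0$. Hence there is $\theta>0$ such that,
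along \eqref{reduced} and for small $|\chi|$,
\[
\HH+(X^\top PX)'\le1-\theta|\chi|^2 .
\]
A periodic solution close to $\bar\xx$ has $\avg d=\avg{\mu(q)}>0$, so it lies in
$\MM$ by \eqref{balance}. Averaging gives
$\avg{dc}\le\bar J(1-\theta\avg{|\chi|^2})$.
\end{proof}

\subsection{Overyielding at low feed}

Together with Proposition~\ref{test}(a), the next lemma proves
Theorem~\ref{main}(i).

\begin{lemma}\label{low}
There is $M_->0$, depending only on the kinetic constants, such that
$\Sin\le M_-k$ implies $\Delta(\omega)<0$ for some $\omega>0$.
\end{lemma}

\begin{proof}
Otherwise, with the kinetic constants fixed, there is a sequence of parameters
$(k_s,k_v,\Sin)$ such that $\Sin/k\to0$ and $\Delta\ge0$ on $(0,\infty)$. Below, $C$
denotes constants independent of the index. From
\[
\bar d<\phi(\bar s)\le\phimax\frac{\Sin}{k_s},\qquad
\bar d\,\qmin\le\rho(\bar v)\le\rhomax\frac{\Sin}{k_v}
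\]
we get $\bar d\to0$. Thus $A\to\infty$, $\bar q\to\qmin$ and
$\rho(\bar v)=\bar d\bar q\to0$. Since $(k_v+v)\rho'(v)=\rhomax-\rho(v)$,
\[
D\kappa=\frac{\mumax\bar q}{\rhomax-\rho(\bar v)}\le C .
\]
Using $\kappa<A$ and $h\le\phimax$, we deduce
\begin{equation}\label{lowbounds}
G\le CA,\qquad D\sigma\le C .
\end{equation}
After passing to a subsequence, one of two cases occurs.

\emph{Case 1: $\sigma\to\infty$.} Take $\omega^2=A/\sqrt\sigma+\sqrt A$. By
\eqref{N} and \eqref{lowbounds},
\[
\frac{N_2}{A\sigma}\le\frac C\sigma-\frac aA+\frac A{\sigma\omega^2}
+\frac1{\omega^2}+\frac{C\omega^2}A\longrightarrow-1 .
\]
So eventually $N_2<0<N_1$, and $\Delta(\omega)<0$, a contradiction.

\emph{Case 2: $\sigma$ is bounded.} We have $\kappa=\sigma\eps(1+A)$ by definition,
and $a=A\eps+\kappa$ by \eqref{A}. Thus $\eps=a/(A+\sigma(1+A))$ is bounded away
from zero, and $B=(1+\vartheta)/\eps$ is bounded. It follows that
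$\phi(\bar s)=b\bar d\to0$, so $\bar s/k_s\to0$. By \eqref{B},
$1/\eta_s=B\bar s/k_s$, and therefore $\Gamma$ is bounded. Now \eqref{Delta} and
\eqref{lowbounds} give
\[
\Delta_4\le C,\qquad \Delta_2\le CA-a^2,\qquad \Delta_0\le CA^2 .
\]
For fixed $\omega$ with $\omega^2>C$, we obtain
$\limsup\Delta(\omega)/A^2\le C-\omega^2<0$, again a contradiction.
\end{proof}

\subsection{Steady-state optimality at high feed}

By \eqref{Psi}, the terms of \eqref{id} that can raise $\HH$ above $1$ carry a
factor $\eta_s$ or $\eta_v$. We show that these factors are small at high feed, and
that the negative terms then dominate on all of $\MM\cap\{q\le\qmax\}$.

\begin{lemma}\label{high}
There are $M_+,\theta>0$, depending only on the kinetic constants, such that
$\Sin\ge M_+k$ implies $\HH\le1-\theta|\chi|^2$ on $\MM\cap\{q\le\qmax\}$.
\end{lemma}

\begin{proof}
Assume $\Sin\ge16k$. In this proof, $C$ denotes positive constants that depend only
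on the kinetic constants.

\emph{Bounds on the static solution.} Fix $d_1\in(0,\mumax)$ with $d_1\le\phimax/2$
and $d_1\mu^{-1}(d_1)\le\rhomax/2$. Then $\phi^{-1}(d_1)\le k$ and $v(d_1)\le k$, so
\eqref{sd} gives $w(d_1)\ge\frac9{32}\Sin-k\ge\frac7{32}\Sin$. Hence
$\bar J\ge\Sin/C$. On the other hand, $\bar J\le\bar d\bar w/\qmin$, with
$\bar d<\mumax$ and $\bar w<\Sin$. Therefore
\[
\bar d\ge1/C,\qquad \bar z\ge\bar w\ge\Sin/C .
\]
It follows that $A$, $\kappa<A$ and $B=\phi(\bar s)/\bar d-1$ are at most $C$. Since
$B>1$, \eqref{B} gives $\bar s^2\le k_s\Sin$. The definition of $\kappa$ gives
$\eta_v^2=\kappa\rhomax k_v/(\mumax\bar q\bar w)$. Thus
\begin{equation}\label{eta}
\eta_s+\eta_v\le C\sqrt{k/\Sin}.
\end{equation}

\emph{The two $\Psi$ terms.} Let $\xx\in\MM$ with $q\le\qmax$. Both $Q$ and $1/Q$
are at most $\qmax/\qmin$. By \eqref{EV} and the bounds above,
$Y,E,V,R,\tilde\mu,|\hat z|,|\hat v|$ are at most $C$. Equation \eqref{EV} then
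gives $|V-\vartheta|+|E-\eps|\le C|\chi|$. So each of $p_s,r_s,p_v,r_v$ is within
$C|\chi|$ of its value at $\bar\xx$. These values are at least $1$ and agree in
pairs, whence
\[
(\sqrt{p_s}-\sqrt{r_s})^2+(\sqrt{p_v}-\sqrt{r_v})^2\le C|\chi|^2 .
\]
If $\eta\le L$ and $0<\eta+x\le L$, then \eqref{Psi} and the inequality
$(x_1+x_2)^2\ge x_1^2/2-x_2^2$ give
\[
\Psi_\eta(x;p,r)\le2\eta(\sqrt p-\sqrt r)^2-\frac{px^2}{2L}.
\]
This applies to both terms with $L=2\Sin/\bar w\le C$, because
$\eta_s-\hat z=(k_s+s)/\bar z$ and $\eta_v+\hat v=(k_v+v)/\bar w$. By \eqref{id} and
\eqref{eta},
\begin{equation}\label{almost}
\HH\le1-\frac1C\big(\Lambda+p_s\hat z^2+p_v\hat v^2\big)+C\sqrt{k/\Sin}\,|\chi|^2 .
\end{equation}

\emph{Coercivity.} We have $|R-1|\ge|\hat q|/(2Q)$ and
$Q\hat y=(QY-R)+(R-1)-\hat q$. Hence $|\hat y|+|\hat q|\le C\sqrt\Lambda$. Using
$Y\tilde\mu\le p_s$, $Y=p_v$ and the bounds on $\hat z$ and $\hat v$, we also get
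\begin{align*}
|\hat z|&\le Y\tilde\mu|\hat z|+|1-Y\tilde\mu||\hat z|
\le C\big(\sqrt{p_s}\,|\hat z|+\sqrt\Lambda\big),\\
|\hat v|&\le Y|\hat v|+|1-Y||\hat v|
\le C\big(\sqrt{p_v}\,|\hat v|+\sqrt\Lambda\big).
\end{align*}
Therefore $|\chi|^2\le C(\Lambda+p_s\hat z^2+p_v\hat v^2)$. Inserting this in
\eqref{almost} and taking $M_+$ large proves the lemma.
\end{proof}

It remains to treat initial states outside $\MM$. This needs care, because $\xi$
does not decay while the dilution is switched off.

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Constants may now depend on all parameters and on $\xx(0)$, but not on $t_f$ or on
the control. Given $\xx\in\KK\cap\Omega_+$ with $q\le\qmax$, multiply $s,e,v,c$ by
$\Sin/(s+z)$. This produces a point of $\MM$ within $C|\xi|$ of $\xx$, with the same
$y$, $q$ and $e/z$. By \eqref{H}, the value of $\HH$ changes by at most $C|\xi|$. On
$\MM\cap\{q\le\qmax\}$ we have $|\xx-\bar\xx|\le C|\chi|$. Lemma~\ref{high} and
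\eqref{compact} thus give $\theta_1>0$ such that
\begin{equation}\label{off}
\HH(\xx(t))\le1-\theta_1|\xx(t)-\bar\xx|^2+C|\xi(t)|+C\,\mathbf 1_{[0,t_1]}(t)
\qquad(t\ge0).
\end{equation}

Let $t_0$ be the largest $t\in[0,t_f]$ for which the harvest over $[0,t]$ is at most
$\bar Jt/2$. Let $c_{\max}$ be the maximum of $c$ on $\KK$. For $t\in(t_0,t_f]$, the
integral of $d$ over $[0,t]$ is at least $\bar Jt/(2c_{\max})$. By \eqref{balance},
\[
|\xi(t)|\le|\xi(0)|\exp\Big(-\frac{\bar Jt}{2c_{\max}}\Big),
\]
so $\int_{t_0}^{t_f}|\xi|\dt\le C$. Applying \eqref{harvest} and \eqref{off} on
$[t_0,t_f]$, we find
\[
\int_0^{t_f}dc\dt\le\bar Jt_f-\frac{\bar Jt_0}2
-\theta_1\bar J\int_{t_0}^{t_f}|\xx-\bar\xx|^2\dt+C .
\]
Since $\int_0^{t_0}|\xx-\bar\xx|^2\dt\le Ct_0$, this proves \eqref{global}.

Applied to a periodic solution, \eqref{global} excludes overyielding. Under
$\bar\uu$, the state converges to $\bar\xx$, exponentially by Lemma~\ref{static}, so
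the harvest is at least $\bar Jt_f-C$. Comparing this with \eqref{global} proves the
last two assertions.
\end{proof}

\subsection{The optogenetic control at the final time}

It is shown in~\cite[Proposition~6]{source} that $d=\dmax$ near $t_f$, and that the
switching function of $\alpha$ vanishes at $t_f$ together with its derivative. Its
sign is decided at third order.

\begin{proposition}\label{final}
For all parameter values, $t_f>0$ and $\xx(0)\in\Omega_+$, every optimal control
satisfies $(\alpha,d)=(1,\dmax)$ almost everywhere on some interval ending at $t_f$.
\end{proposition}

\begin{proof}
The final state is free, so the PMP holds in normal form, with
$\boldsymbol\lambda(t_f)=0$. The coefficient of $d$ in the Hamiltonian
$dc+\boldsymbol\lambda\cdot f$ equals $c(t_f)>0$ at $t_f$. Hence $d=\dmax$ near
$t_f$, as in~\cite{source}, and in particular $s(t_f)>0$. The coefficient of
$\alpha$ is $\zeta_\alpha=(\lambda_v-\lambda_e)\phi(s)e$. With
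$n=-\lambda_s+(1-\alpha)\lambda_e+\alpha\lambda_v$, the co-state equations are
\begin{align*}
-\dot\lambda_c&=d+(\mu(q)-d)\lambda_c-\rho(v)\lambda_v,&
-\dot\lambda_s&=n\phi'(s)e-d\lambda_s,\\
-\dot\lambda_q&=\mu'(q)c\lambda_c-\mumax\lambda_q,&
-\dot\lambda_e&=n\phi(s)-d\lambda_e,\\
-\dot\lambda_v&=\rho'(v)\lambda_q-(\rho'(v)c+d)\lambda_v.
\end{align*}
Put $\tau=t_f-t$. The state is Lipschitz and $\boldsymbol\lambda=O(\tau)$.
Integrating the equations on the left in order, with coefficients evaluated at $t_f$,
gives
\[
\lambda_c=\dmax\tau+O(\tau^2),\qquad
\lambda_q=\tfrac12\dmax\mu'c\,\tau^2+O(\tau^3),\qquad
\lambda_v=\tfrac16\dmax\rho'\mu'c\,\tau^3+O(\tau^4).
\]
The pair $(\lambda_s,\lambda_e)$ solves a linear system with bounded coefficients,
zero terminal value and forcing $O(\tau^3)$. It is therefore $O(\tau^4)$. Thus
$\zeta_\alpha>0$ for small $\tau>0$, and the maximization condition gives
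$\alpha=1$.
\end{proof}

\begin{remark}
By Proposition~\ref{final}, the dynamic solution strictly outperforms $\bar\uu$ on
every finite horizon, even in case (ii) of Theorem~\ref{main}. A gain over a single
horizon therefore does not by itself establish overyielding.
\end{remark}

\section{SOCP and DOCP comparison for the reference parameters}\label{results}

The parameters of~\cite{source}, in the units used there and with time in days, are
\begin{gather*}
k_s=0.09,\quad \phimax=6.48,\quad \gamma=0.44,\quad \beta=23,\quad \Sin=0.5,\\
k_v=0.57,\quad \rhomax=27.3,\quad \qmin=2.7628,\quad \mumax=1.0211 .
\end{gather*}

\begin{proposition}\label{reference}
For these parameters and any $\dmax\ge0.442$, the conclusions of
Theorem~\ref{main}(i) hold. The period can be any value between eight hours and two
days.
\end{proposition}

\begin{proof}
After rescaling, $\Sin=5.06$ and $k_s=0.9108$. The explicit formulas of
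Section~\ref{socp} give the following values, each correct to within one unit of the
last digit.
\begin{center}\small
\begin{tabular}{ccccccccc}\toprule
$d$&$s$&$v$&$w$&$A$&$B$&$\eps$&$\kappa$&$A(1-\eps)-1-\kappa$\\\midrule
0.440&0.57942&0.04839&3.6497&1.3207&4.7262&0.21439&0.03338&$+0.004$\\
0.442&0.58083&0.04881&3.6457&1.3102&4.7088&0.21521&0.03358&$-0.005$\\\bottomrule
\end{tabular}
\end{center}
By Lemma~\ref{static}, $0.440<\bar d<0.442$, and the values of
$s,v,w,A,B,\eps,\kappa$ at $\bar d$ lie between those of the two rows. Hence
\begin{gather*}
0.310<a<0.321,\qquad 5.70<b<5.73,\qquad 0.033<\kappa<0.034,\qquad
0.066<\sigma<0.068,\\
3.11<\Gamma<3.13,\qquad 5.89<D<5.91,\qquad 2.04<h<2.07 .
\end{gather*}
Bounding \eqref{Delta} term by term gives
\[
\Delta_4<0.2,\qquad \Delta_2<12.78+0.97-38.41+0.81<-23.8,\qquad
\Delta_0<52-2.4<50 .
\]
So $\Delta(\omega)<0.2\,\omega^4-23.8\,\omega^2+50$. This bound is convex in
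$\omega^2$ and negative at $\omega=1.5$ and $\omega=10$, so it is negative in
between. For $T\in[1/3,2]$, the frequency $\omega=2\pi/(hT)$ belongs to $[1.5,10]$,
and Proposition~\ref{test}(a) applies.
\end{proof}

This confirms the interpretation proposed in~\cite{source}: for these parameters,
the advantage of dynamic control grows linearly with the horizon. By
Theorem~\ref{main}(ii), the advantage stays bounded for the same organisms once the
feed is sufficiently rich.

\section{Conclusions}\label{conclusion}

Under \eqref{dmax}, the usefulness of cyclic control in this consortium depends on
the ratio of $\Sin$ to $\max\{k_s,k_v/(\beta\gamma)\}$. When the ratio is small,
stable periodic operation outperforms every equilibrium. When it is large, the static
solution is optimal up to a bounded loss, and optimal trajectories have a turnpike at
the static optimum.

Three questions remain open. We have not computed the best constants $M_\pm$, nor
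shown that a single threshold separates the two regimes; in the intermediate range,
Proposition~\ref{test} gives a sufficient condition for overyielding and a local
converse. We have not determined the largest possible gain. Finally, when
overyielding occurs, we do not know whether the best long-run regime is itself
periodic.

\begin{thebibliography}{99}

\bibitem{source}
R.~Asswad, W.~Djema, O.~Bernard, J.-L.~Gouz\'e, and E.~Cinquemani,
``Optimization of microalgae biosynthesis via controlled algal-bacterial
symbiosis,'' in \emph{Proc. 63rd IEEE Conf. Decision and Control}, 2024,
pp.~589--594. arXiv:2410.08575.

\bibitem{followup}
R.~Asswad, J.-L.~Gouz\'e, and E.~Cinquemani,
``Single- and multi-objective performance optimization of an algal-bacterial
synthetic process,'' arXiv:2509.03096, 2025.

\bibitem{bittanti}
S.~Bittanti, G.~Fronza, and G.~Guardabassi,
``Periodic control: A frequency domain approach,''
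\emph{IEEE Trans. Autom. Control}, vol.~18, pp.~33--38, 1973.

\bibitem{bernstein}
D.~S.~Bernstein and E.~G.~Gilbert,
``Optimal periodic control: The $\pi$ test revisited,''
\emph{IEEE Trans. Autom. Control}, vol.~25, pp.~673--684, 1980.

\bibitem{parulekar}
S.~J.~Parulekar,
``Analysis of forced periodic operations of continuous bioprocesses: Multiple input
variations,'' \emph{Chem. Eng. Sci.}, vol.~55, 2000.

\bibitem{bayen}
T.~Bayen, A.~Rapaport, and F.~Z.~Tani,
``Improvement of performances of the chemostat used for continuous biological water
treatment with periodic controls,'' \emph{Automatica}, vol.~121, 109199, 2020.

\bibitem{willems}
J.~C.~Willems, ``Dissipative dynamical systems, Part I: General theory,''
\emph{Arch. Ration. Mech. Anal.}, vol.~45, pp.~321--351, 1972.

\bibitem{angeli}
D.~Angeli, R.~Amrit, and J.~B.~Rawlings,
``On average performance and stability of economic model predictive control,''
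\emph{IEEE Trans. Autom. Control}, vol.~57, pp.~1615--1626, 2012.

\bibitem{faulwasser}
T.~Faulwasser, M.~Korda, C.~N.~Jones, and D.~Bonvin,
``On turnpike and dissipativity properties of continuous-time optimal control
problems,'' \emph{Automatica}, vol.~81, pp.~297--304, 2017.

\bibitem{goh}
B.~S.~Goh, ``Necessary conditions for singular extremals involving multiple control
variables,'' \emph{SIAM J. Control}, vol.~4, pp.~716--731, 1966.

\bibitem{rantzer}
A.~Rantzer, ``On the Kalman--Yakubovich--Popov lemma,''
\emph{Syst. Control Lett.}, vol.~28, pp.~7--10, 1996.

\end{thebibliography}
\end{document}
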